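# Rigidity of Random Walk Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a random walk kernel determines an undirected graph whose edges carry real measurements. We show that the answer is governed by a notion of infinitesimal rigidity. Our identification results hold for almost every choice of real weights, against all graphs with no more nodes and no more edges. Two discrete edge labels suffice for every connected graph of girth at least seven that has a perfect matching in each label. For a random graph with edge probability $\theta\ge C\log n/n$, three or more uniformly random labels suffice at every density, also for the normalized kernel when weights are positive. For such random graphs with $d$-dimensional edge attributes and a linear edge kernel we find a sharp threshold at $\theta=1-1/d$. Above it a continuum of graphs share the same features, and below it only finitely many do. For $d\ge3$ the graph is unique below $1-1/(d-1)$.

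**Keywords:** graph kernels, random walks, identifiability, rigidity, weighted automata

## 1. Introduction

The edges of a graph often carry measurements. In the protein graphs of Borgwardt et al. (2005), for instance, they record distances between secondary structure elements. The framework of Vishwanathan et al. (2010) accommodates such data through edge weights, discrete labels, and finite-dimensional edge kernels. It then compares two graphs by summing over their walks. How much of the graph and its measurements survives this summation?

A kernel that separates all non-isomorphic graphs is at least as hard to compute as graph isomorphism (Gärtner et al., 2003). Work on the expressive power of walks has therefore concentrated on which unweighted graphs they separate (Dell et al., 2018; Kriege, 2022). Recently Xiang (2026) proved that almost all graphs are determined by their generalized spectrum. Together with O'Rourke and Touri (2016), this shows that walk counts determine almost all unweighted graphs. Such results are arithmetic, and real weights behave differently: an unlabeled graph with more than $3n-3$ edges is almost never determined (Proposition 7). In systems theory, Meshkat and Sullivant (2014) and Baaijens and Draisma (2016) study the local recovery of the weights of one matrix on a *known* graph. Here there are several matrices, and the graph is unknown.

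Our approach borrows from the rigidity of bar frameworks. It uses the passage from infinitesimal to generic rigidity (Asimow and Roth, 1978), redundancy (Hendrickson, 1992), the comparison of tangent spaces (Connelly, 2005), and Henneberg's idea of inserting one node at a time. The closest analogue is the theorem of Gortler et al. (2019), which recovers a suitably rigid graph from generic edge lengths without knowing which length belongs to which edge. We develop a corresponding theory for walk kernels. We are not aware of earlier results that identify both the graph and its real weights from these kernels.

### 1.1 Paper Outline

Section 2 fixes notation. Section 3 shows that rigidity characterizes finite ambiguity for irreducible patterns, and that a stronger form of it gives uniqueness. In Section 4 we verify the stronger form for a deterministic class of sparse graphs with two labels. Section 5 treats random graphs and locates the density threshold. We conclude in Section 6 with the questions that remain open.

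## 2. Preliminaries

### 2.1 Linear Algebra Concepts

Let $\mathcal S$ be the space of $d$-tuples $A=(A_1,\dots,A_d)$ of real symmetric $n\times n$ matrices. Products such as $QAQ^\top$ and commutators $[X,A]=XA-AX$ are taken componentwise. We write $Z\otimes e_k$ for the tuple with $Z$ in position $k$ and zeros elsewhere. A tuple is *irreducible* if only scalar matrices commute with it. It then has no nontrivial invariant subspace.

We use three standard facts about semialgebraic sets (Bochnak et al., 1998).

- Such a set is Lebesgue null if and only if it has empty interior, and it is finite if it is discrete.
- A semialgebraic map with finite fibres preserves dimension. If the fibres over a set of dimension $N$ are infinite, the domain has dimension greater than $N$.
- If the projection of a semialgebraic set $\mathcal C\subset\mathbb R^N\times\mathbb R^M$ to $\mathbb R^N$ has interior, then $\mathcal C$ contains the graph of a $C^1$ map on a nonempty open set.

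### 2.2 Graph Concepts

A *pattern* $E=(E_1,\dots,E_d)$ consists of $d$ sets of unordered pairs of distinct nodes from $\{1,\dots,n\}$. Its size is $|E|=\sum_l|E_l|$, and its underlying graph has edge set $\bigcup_lE_l$. Let $L_E\subset\mathcal S$ be the $|E|$-dimensional space of tuples in which each $A_l$ vanishes off $E_l$. In particular, all diagonals are zero. Two kinds of pattern are of interest:

- **Labeled:** the $E_l$ are disjoint, so each edge has one label and one real weight.
- **Attributed:** the $E_l$ are equal, so each edge carries a vector in $\mathbb R^d$.

A *graph* is a triple $G=(A,p,q)$, where $A\in L_E$ for some pattern $E$ and the starting and stopping vectors $p,q$ have positive entries. Two graphs are *isomorphic* if their tuples are conjugate by a permutation matrix.

### 2.3 Kernel Definition

For a word $w=l_1\cdots l_t$ put $f_G(w)=q^\top A_{l_1}\cdots A_{l_t}p$. The delta kernel on labels and the linear kernel on attributes both give the weight matrix $W_\times=\sum_lA_l\otimes A_l'$. The random walk kernel is therefore

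$$k(G,G')=\sum_{t\ge0}\mu(t)\,(q\otimes q')^\top W_\times^t(p\otimes p')=\sum_w\mu(|w|)\,f_G(w)f_{G'}(w).\tag{1}$$

We call $G$ and $G'$ *equivalent* if $f_G=f_{G'}$. For graphs with at most $n$ nodes it suffices to compare words of length less than $2n$ (Berstel and Reutenauer, 2011). Suppose that $\mu\ge0$, that $\mu(t)>0$ for $t<2n$, and that the series converge. Then equivalence means exactly that the kernel distance $k(G,G)-2k(G,G')+k(G',G')$ is zero.

**Lemma 1** *Let $A$ be irreducible, and let $(A',p',q')$ have at most $n$ nodes and be equivalent to $(A,p,q)$. Then it has $n$ nodes, and $A'=QAQ^\top$ for an orthogonal $Q$. If $Q$ is a signed permutation matrix, the graphs are isomorphic.*

**Proof** By irreducibility, $p$ and $q$ each generate $\mathbb R^n$ under $A$. Hence $(A,p,q)$ is a minimal linear representation of $f_G$. Minimal representations are unique up to similarity (Berstel and Reutenauer, 2011), so $A'=MAM^{-1}$ and $p'=Mp$. Since $A$ and $A'$ are symmetric, $M^\top M$ commutes with $A$. Thus $M$ is a positive multiple of an orthogonal matrix $Q$. If $Q$ is a signed permutation, positivity of $p$ and $p'$ forces all its signs to be positive. ∎

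## 3. Rigid Patterns

By Lemma 1, the kernel sees an irreducible graph up to a rotation. We must decide which rotations lead to another graph.

### 3.1 Definitions

**Definition 2** *A* mate *of $A\in L_E$ is a graph that has at most $n$ nodes, has a pattern of size at most $|E|$, and is equivalent to $(A,p,q)$ for some positive $p,q$. We call $A$* determined *if all its mates are isomorphic to it, and* finitely determined *if they involve only finitely many tuples.*

A mate may use any pattern of the permitted size, and its weights are arbitrary real numbers.

**Definition 3** *The pattern $E$ is* rigid at *$A\in L_E$ if $X=0$ is the only skew-symmetric matrix with $[X,A]\in L_E$. It is* strongly rigid at *$A$ if $X=0$ is the only skew-symmetric matrix with*

$$[X,A]\in L_E+Z\otimes e_k\tag{2}$$

*for some $k$ and some symmetric $Z$ of rank at most two. A pattern is irreducible, rigid, or strongly rigid if the property holds at almost every $A\in L_E$.*

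Irreducibility and rigidity are full-rank conditions on matrices that depend linearly on $A$. One good $A$ therefore establishes them, and random weights test them in polynomial time. For strong rigidity we have a sufficient condition of the same kind:

$$\text{if } E \text{ stays rigid when any one } E_k \text{ is deleted, then } E \text{ is strongly rigid.}\tag{3}$$

Indeed, (2) implies that $[X,A_l]$ vanishes off $E_l$ for all $l\ne k$.

### 3.2 From Rigidity to Identification

We first show that a rigid pattern fixes its own coordinate axes.

**Lemma 4** *If $E$ is rigid and $Q^\top L_{E'}Q=L_E$ for an orthogonal $Q$ and a pattern $E'$, then $Q$ is a signed permutation matrix.*

**Proof** For diagonal $\Lambda$, the map $B\mapsto\Lambda B+B\Lambda$ preserves $L_{E'}$. Hence $Y=Q^\top\Lambda Q$ satisfies $YB+BY\in L_E$ for all $B\in L_E$. Take $B=(e_ue_v^\top+e_ve_u^\top)\otimes e_l$ with $uv\in E_l$. In component $l$, the $(v,v)$ entry of $YB+BY$ is $2Y_{uv}$, and its $(w,v)$ entry is $Y_{wu}$ for $w\notin\{u,v\}$.

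Suppose that $Y_{wu}\ne0$ for some $w\ne u$. It follows that $u$ and $w$ are non-adjacent and, using the symmetry of $Y$, that they have the same neighbors in every $E_l$. Then $X=e_we_u^\top-e_ue_w^\top$ satisfies $[X,A]\in L_E$ for every $A\in L_E$, contradicting rigidity.

So $Y$ is diagonal. Taking $\Lambda=e_ie_i^\top$ shows that row $i$ of $Q$ has a single nonzero entry. ∎

**Theorem 5** *Let $E$ be an irreducible pattern.*

1. *If $E$ is not rigid, almost every $A\in L_E$ lies on a nonconstant curve of mates in $L_E$.*
2. *If $E$ is rigid, almost every $A\in L_E$ is finitely determined.*
3. *If $E$ is strongly rigid, almost every $A\in L_E$ is determined. Moreover, there is a set $U\subset L_E$ of full measure such that, for every larger pattern $E'$ on at most $n$ nodes, almost no $A'\in L_{E'}$ gives a graph equivalent to one from $U$.*

**Proof** Write $L=L_E$ and $L'=L_{E'}$. By Lemma 1 we need only consider orthogonal conjugates. There are finitely many patterns $E'$ on $n$ nodes, so we may fix one.

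*Part 1.* The rank of the map $(Q,A)\mapsto Q^\top AQ$ on $O(n)\times L$ does not depend on $Q$, and it is locally constant at almost every $A$. At $(I,A)$ the kernel of the derivative contains $(X,[X,A])$ for some skew $X\ne0$. By irreducibility, $[X,A]\ne0$. The constant rank theorem gives a curve $(Q_t,A_t)$ through $(I,A)$ with $A_t=Q_tAQ_t^\top\in L$ nonconstant. For small $t$ the graphs $(A_t,Q_tp,Q_tq)$ are mates.

*Part 2.* Let $U$ be the set of irreducible $A\in L$ at which $E$ is rigid, and put

$$\mathcal C=\{(A,Q)\in U\times O(n):QAQ^\top\in L'\}.$$

For fixed $A'$, rigidity says that the map $Q\mapsto Q^\top A'Q\bmod L$ has injective derivative wherever $Q^\top A'Q\in U$. Hence the map $(A,Q)\mapsto QAQ^\top$ on $\mathcal C$ has discrete, and so finite, fibres. This gives $\dim\mathcal C\le\dim L'\le\dim L$. The fibre of $\mathcal C$ over $A$ is therefore finite for almost every $A$.

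*Part 3.* Now let $U$ be the set of irreducible $A$ at which $E$ is strongly rigid. Let $|E'|\le|E|$. Consider the $A\in L$ with $QAQ^\top\in L'$ for some orthogonal $Q$ that is not a signed permutation, and suppose that this set is not null. On some open set we can then choose such a $Q=Q(A)$ as a $C^1$ function.

Fix $A\in U$ in that open set, and put $L''=Q^\top L'Q$. Differentiating the relation $QAQ^\top\in L'$ in a direction $H\in L$ gives

$$H+[X_H,A]\in L'',\tag{4}$$

where $X_H=Q^\top\,dQ(H)$ is skew and linear in $H$. If the left side of (4) vanishes, rigidity gives $X_H=0$, and hence $H=0$. So (4) defines an injective linear map $L\to L''$. It is onto because $\dim L''\le\dim L$.

The space $L''$ is spanned by tuples $Z\otimes e_k$ with $Z=Q^\top(e_ie_j^\top+e_je_i^\top)Q$ of rank two. Write such a tuple as $H+[X_H,A]$. Strong rigidity gives $X_H=0$, so $Z\otimes e_k=H\in L$. Thus $L''=L$, contradicting Lemma 4. Lemma 1 now shows that almost every $A$ is determined.

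Finally let $|E'|>|E|$, and suppose that $Q^\top A'Q\in U$ is solvable for a non-null set of $A'\in L'$. Choose $Q(A')$ to be $C^1$ on an open set, and put $A=Q^\top A'Q$. Differentiating with respect to one weight of $A'$ gives $Z\otimes e_k-[X,A]\in L$, with $Z$ as above and $X$ skew. Again $X=0$. Hence $Q^\top L'Q\subset L$, which is impossible by dimension. ∎

### 3.3 Special Cases

For a labeled graph with positive weights and no isolated nodes, let $D$ be the diagonal matrix of weighted degrees. The normalized kernel replaces $A_l$ by $A_lD^{-1}$. This is how Vishwanathan et al. (2010) recover the marginalized kernel of Kashima et al. (2003) for simple random walks.

**Corollary 6** *Let $E$ be a labeled pattern that is irreducible and strongly rigid. For almost all positive weights, the normalized kernel determines the graph up to isomorphism and a common scale factor, among positively weighted labeled graphs with no isolated nodes and no more nodes or edges.*

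**Proof** Put $N(A)=D^{-1/2}AD^{-1/2}$. The normalized features of $(A,p,q)$ are the ordinary features of $(N(A),D^{-1/2}p,D^{1/2}q)$. By the proof of Theorem 5, the undetermined tuples lie in a null semialgebraic cone. They therefore lie in the zero set of a nonzero homogeneous polynomial $g$.

Every $B\in L_E$ with positive weights is a multiple of some $N(A)$. To see this, take $A=\operatorname{diag}(x)B\operatorname{diag}(x)$, where $x$ is the Perron vector of $\sum_lB_l$. So $g(N(A))$ is a nonzero analytic function of the positive weights, and it is nonzero almost everywhere.

Lastly, the Perron vector of $\sum_lN(A)_l$ is the diagonal of $D^{1/2}$. Hence $N(A)$ determines $A$ up to scale. ∎

Too many weights destroy identifiability even when $p$ and $q$ are known.

**Proposition 7** *Let $n\ge2$ and $|E|>(d-1)n(n+1)/2+3n-3$, and fix $p,q$. Then almost every $A\in L_E$ lies on a nonconstant curve in $L_E$ of equivalent graphs with the same $p,q$.*

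**Proof** Let $F$ map $A\in\mathcal S$ to its features of length less than $2n$. This map is invariant under the orthogonal matrices fixing $p$ and $q$, a group of dimension at least $\binom{n-2}2$. If $A_1$ has distinct eigenvalues, then $X\mapsto[X,A]$ is injective on skew matrices. So on a dense set, and hence everywhere,

$$\operatorname{rank}dF\le\dim\mathcal S-\tbinom{n-2}2=(d-1)n(n+1)/2+3n-3<\dim L_E.$$

The restriction of $F$ to $L_E$ has locally constant rank almost everywhere, so its fibres there have positive dimension. ∎

The bound on the size of a mate cannot simply be dropped when weights may be negative. Suppose that two non-isolated nodes of a labeled graph are at distance at least three. A small rotation of their two coordinates gives an equivalent labeled graph in which each of them is adjacent to the neighbors of both.

## 4. Graphs with Two Matchings

We now verify the hypotheses of Theorem 5 by placing weights on matchings only. Suppose that $A_l$ is supported on a perfect matching that pairs $u$ with $u'$ at weight $\alpha_u$. Then

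$$[X,A_l]_{uv}=\alpha_vX_{uv'}-\alpha_uX_{u'v}.\tag{5}$$

For skew $X$ the diagonal entry is $2\alpha_uX_{uu'}$. Hence $X$ vanishes on the matching whenever $[X,A_l]$ has zero diagonal.

### 4.1 Irreducibility

**Lemma 8** *Let $E$ be connected. Suppose that $M_1\subset E_1$ and $M_2\subset E_2$ are edge-disjoint matchings, each missing at most one node. Then $E$ is irreducible.*

**Proof** Let $A^0$ have distinct positive weights on $M_1$ and $M_2$ and zeros elsewhere. The matrices $(A^0_1)^2$ and $(A^0_2)^2$ are diagonal, and together their entries distinguish all nodes. So the commutant of $A^0$ consists of the diagonal matrices that are constant on each component of $M_1\cup M_2$.

Connect these components by a tree of edges of $E$. Let $H\in L_E$ have weight one on each tree edge, in one of its labels. Suppose that $A^0+tH$ is reducible along a sequence $t\to0$, and pick traceless unit matrices $X_t$ commuting with it.

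Let $Y_t$ be the part of $X_t$ orthogonal to the commutant of $A^0$. Since $[Y_t,A^0]=-t[X_t,H]$, we have $Y_t=O(t)$. Passing to a subsequence, $X_t\to\Lambda$ and $Y_t/t\to Y$. Here $\Lambda$ is a non-scalar element of the commutant, and

$$[Y,A^0]+[\Lambda,H]=0.\tag{6}$$

Some tree edge $uv$, with label $l$, has $\Lambda_{uu}\ne\Lambda_{vv}$. Let $K\ni u$ and $K'\ni v$ be the components it joins, and choose $i\in\{1,2\}$ with $i\ne l$. By (6), the block $Y_{KK'}$ intertwines the restrictions of $A^0_i$ to $K$ and $K'$. These have disjoint spectra, so $Y_{KK'}=0$. Component $l$ of (6) then gives $\Lambda_{uu}=\Lambda_{vv}$, a contradiction. ∎

### 4.2 Labeled Graphs

**Theorem 9** *Let $E$ be a connected labeled pattern with two perfect matchings $M_1,M_2$ that have no label in common. Suppose that no edge of $M_1\cup M_2$ lies on a cycle of length at most six. Then $E$ is irreducible and strongly rigid. In particular, almost every $A\in L_E$ is determined.*

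**Proof** Merge the labels occurring in $M_1$ into one label, and all others into a second, by adding the corresponding matrices. Both properties of the merged pattern imply those of $E$. So assume that $d=2$ and $M_i\subset E_i$. Lemma 8 gives irreducibility. By symmetry it remains to treat (2) with $k=1$.

A solution $X$ of (2) has two properties:

- (a) $[X,A_2]$ vanishes off $E_2$.
- (b) $[X,A_1]$ has a singular principal submatrix on every independent set of four nodes.

These are homogeneous polynomial conditions on $X$. By elimination theory, the complex $A$ that admit a nonzero complex skew solution form an algebraic set. It thus suffices to exhibit one $A$ with no such solution. We put distinct positive weights on $M_1$ and $M_2$ and zeros elsewhere. Write $u^i$ for the partner of $u$ in $M_i$.

Let $X\ne0$ satisfy (a). It vanishes on $M_2$. For $v\notin\{u,u^2\}$, the entries $(u,v)$ and $(u^2,v^2)$ of $[X,A_2]$ are independent linear forms in $X_{uv^2}$ and $X_{u^2v}$, by (5). Both variables therefore vanish unless $uv$ or $u^2v^2$ lies in $E_2$. This has two consequences.

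First, $X_{xy}\ne0$ only if $x$ and $y$ are joined by a path of two edges of $E_2$. A closed walk that uses an edge exactly once contains a cycle through that edge. By the hypothesis on cycles,

$$X_{xy}=0\ \text{ if some walk of length at most 4 from } x \text{ to } y \text{ uses an edge of } M_1 \text{ exactly once.}\tag{7}$$

Second, there is an edge $uv\in E_2\setminus M_2$ for which $X_{uv^2}$ and $X_{u^2v}$ are not both zero. The pair $u^2v^2$ is not an edge, since it would close a 4-cycle. So (5) at $(u^2,v^2)$ shows that both variables are nonzero.

The six nodes $u,v,u^1,u^2,v^1,v^2$ are distinct, and $S=\{u^1,u^2,v^1,v^2\}$ is independent. Otherwise a matching edge would lie on a triangle or a 4-cycle. For $x,y\in S$, the entry $(XA_1)_{xy}$ is a nonzero multiple of $X_{xy^1}$. There are three cases.

- If $y\in\{u^2,v^2\}$, walk from $x$ to $y$ within the six nodes and then along $yy^1$. By (7) the entry is zero.
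- If $y=u^1$, the entry is a multiple of $X_{xu}$. This is zero for $x\in\{u^1,v^1\}$ by (7), zero for $x=u^2$, and nonzero for $x=v^2$.
- If $y=v^1$, the entry is likewise nonzero only for $x=u^2$.

Now $[X,A_1]=XA_1+(XA_1)^\top$. On $S\times S$ it therefore has exactly four nonzero entries, at $(v^2,u^1)$, $(u^2,v^1)$ and their transposes. This submatrix is nonsingular, so (b) fails. ∎

Theorem 9 places no bound on the degrees, and the edges outside the two matchings may be labeled arbitrarily.

### 4.3 Attributed Graphs

**Lemma 10** *An attributed pattern with $d\ge2$ is rigid if it has a perfect matching with no edge on a 4-cycle.*

**Proof** Support $A_1$ and $A_2$ on the matching, with positive weights whose ratio differs from edge to edge. Let $X$ be skew with $[X,A]\in L_E$. It vanishes on the matching. For $v\notin\{u,u'\}$, at least one of $uv$ and $u'v'$ is not an edge. At that pair, (5) for $l=1,2$ gives two independent equations in $X_{uv'}$ and $X_{u'v}$. Hence $X=0$. ∎

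## 5. Random Graphs

Let the underlying graph be $G(n,\theta)$. In the *labeled model* each edge independently receives one of $d$ labels, uniformly at random. In the *attributed model* every $E_l$ is the whole edge set.

| Model | Continuum of mates | Finitely determined | Determined |
|---|---|---|---|
| Labeled, $d=2$ | | $\theta\le1-\epsilon$ | $\theta\le n^{-14/15}$, $n$ even |
| Labeled, $d\ge3$ | | all $\theta$ | all $\theta$ |
| Attributed | $\theta\ge1-\frac1d+\epsilon$ | $d\ge2$, $\theta\le1-\frac1d-\epsilon$ | $d\ge3$, $\theta\le1-\frac1{d-1}-\epsilon$ |

Table 1: What the kernel retains of a random graph with $\theta\ge C\log n/n$.

**Theorem 11** *Fix $d$ and $\epsilon>0$. There is a constant $C$ such that, for $\theta\ge C\log n/n$ and in each range of Table 1, the following holds with probability tending to one: almost every $A\in L_E$ has the property at the head of the column.*

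The lower bound on $\theta$ has the right order. For $\theta\le(1-\epsilon)\log n/n$ there are, with high probability, two isolated nodes. Merging them and adjusting $p,q$ gives a smaller mate.

To prove the theorem we start from a small sparse subgraph, which is rigid by Section 4, and insert the other nodes one at a time.

### 5.1 Inserting a Node

Let $W$ be a set of nodes and $z\notin W$. Call $(v,l)$, with $v\in W$, a *slot* if $zv\notin E_l$. A node $u\in W$ *fits* this slot if $uv\in E_l$.

**Lemma 12** *Suppose that the pattern induced on $W$ is rigid, and that the nodes of $W$ can be assigned to distinct slots that they fit. Then the pattern induced on $W\cup\{z\}$ is rigid.*

**Proof** Give weight zero to the edges at $z$, and use a tuple $B$ on $W$. Then

$$X=\begin{pmatrix}X'&x\\-x^\top&0\end{pmatrix}\quad\text{gives}\quad[X,A_l]=\begin{pmatrix}[X',B_l]&-B_lx\\-x^\top B_l&0\end{pmatrix}.$$

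Suppose that $[X,A]$ lies in the pattern. For almost every $B$ this forces $X'=0$. It also gives $(B_lx)_v=0$ for every slot $(v,l)$. It remains to show that the $|W|$ equations for the assigned slots have a determinant that is not identically zero.

Let $\sigma$ be the assignment, and draw an arc $u\to v$ with label $l$ when $\sigma(u)=(v,l)$. Every node has out-degree one. Another term $\sigma'$ of the determinant with the same monomial orients the same labeled edges with out-degree one. It therefore arises from $\sigma$ by reversing some cycles.

Since $\sigma'$ uses the same slots, the label entering each node of a reversed cycle is unchanged. Each reversed cycle thus has a single label. On it, $\sigma'$ differs from $\sigma$ by the square of a cyclic permutation, which is even. All terms with this monomial have the same sign, and so they do not cancel. ∎

### 5.2 The Initial Subgraph

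**Lemma 13** *Let $m$ be even and $C'\log m\le\theta m\le m^{1/15}$, where $C'$ is a large constant. With probability tending to one as $m\to\infty$, the labeled model with two labels on $m$ nodes satisfies the hypotheses of Theorem 9.*

**Proof** Connectivity is standard. Two distinct cycles of length at most six that share a node contain a subgraph with $j\le11$ nodes and $j+1$ edges. The expected number of such subgraphs is $O((\theta m)^{12}/m)=o(1)$. So we may assume that each node meets at most two edges lying on short cycles.

Split the nodes into halves of size $h=m/2$. Take sets $S,T$ in opposite halves with $|S|+|T|=h+1$, and put $s=\min(|S|,|T|)$. The number of edges of a given label between them is binomial with mean at least $sh\theta/4$. By Chernoff's bound it exceeds $2s$, except with probability $e^{-sh\theta/32}$.

There are at most $2h^{2s}$ such pairs of sets. With high probability, then, all of them retain an edge of each label after the edges on short cycles are removed. Hall's theorem gives the two matchings. ∎

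### 5.3 Completing the Graph

**Lemma 14** *Fix $k\ge2$ and $\epsilon>0$, and let $\theta\ge C\log n/n$ with $C$ large. The labeled model with $k=2$ labels and $\theta\le1-\epsilon$ is rigid with probability tending to one. So is the attributed model of dimension $k$ with $\theta\le1-1/k-\epsilon$.*

**Proof** Put $\tau=1/\log\log n$ and $\theta_0=\min(\theta,\tau)$. Let $m_0$ be the largest even integer not exceeding $\min(n,\theta_0^{-21/20})$. Then $m_0\to\infty$ and $\theta_0m_0\le m_0^{1/21}$. Also $\theta_0m_0/\log m_0$ exceeds any prescribed constant once $C$ and $n$ are large.

*A planted model.* Suppose first that pairs within one fixed block of $m_0$ nodes have edge probability $\theta_0$, while all other pairs have $\theta$. The block is rigid with high probability. In the labeled case this follows from Lemma 13 and Theorem 9. In the attributed case, give the edges two auxiliary random labels and use Lemmas 13 and 10.

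Insert the other nodes in a fixed order, and consider the step with $|W|=m\ge m_0$. The number of slots is a sum of $m$ independent variables with values in $[0,k]$. Each has mean $2-\theta$ or $k(1-\theta)$, which is at least $1+\epsilon$. By Hoeffding's inequality there are at least $m$ slots, except with probability $e^{-2\epsilon^2m/k^2}$. Select $m$ of them. This selection is independent of the pattern on $W$.

If no assignment to these slots exists, Hall's theorem gives a set $S$ of nodes and a set $T$ of selected slots with $|S|+|T|=m+1$, such that no node of $S$ fits a slot of $T$. Put $s=\min(|S|,|T|)$. The slots in $T$ involve $t\ge|T|/k$ nodes. So for large $m$ the event constrains at least

$$\tfrac12\big(|S|t-\min(|S|,t)\big)\ge\frac{sm}{5k}$$

distinct pairs. Each pair violates its constraint independently with probability at least $\theta_0/2$. Since $\theta_0m\ge40k\log m$, the probability that such $S,T$ exist is at most

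$$2\sum_{s\ge1}m^{2s}e^{-\theta_0sm/(10k)}\le4m^{-2}.$$

The failure probabilities sum to $o(1)$ over $m\ge m_0$. By Lemma 12, the planted model is rigid with probability $1-o(1)$. If $\theta\le\tau$ it coincides with the true model, and we are done.

*Removing the planting.* Let $\theta>\tau$. In the true model, each possible pattern on a block has probability at least $\gamma=(\tau/2)^{m_0^2}=n^{-o(1)}$. The law of a block is thus a mixture in which the law with density $\theta_0$ has weight $\gamma$.

Generate each of $\lfloor n/m_0\rfloor$ disjoint blocks by tossing its own coin with heads probability $\gamma$, using that component on heads. The number $Y$ of heads is binomial with mean $\nu\to\infty$. Conditional on heads for any given block, the whole graph follows the planted model. Hence $\mathbb E[Y\cdot\mathbf 1_{\text{not rigid}}]=o(\nu)$, and

$$\mathbb P(\text{not rigid})\le\mathbb P(Y<\nu/2)+\tfrac2\nu\,\mathbb E[Y\cdot\mathbf 1_{\text{not rigid}}]=o(1).\qquad∎$$

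**Proof of Theorem 11** For $\theta\ge1-1/d+\epsilon$, the attributed model has $|E|\ge(d-1+d\epsilon/2)n^2/2$ with high probability. Proposition 7 then gives the first column.

In the other columns $d\ge2$. With high probability the graph is connected, and two of the labels each contain a matching that misses at most one node (Erdős and Rényi, 1966). In the attributed model we use two auxiliary labels for this. Lemma 8 gives irreducibility. For two labels and for attributes, Lemma 14 and Theorem 5(2) now give the second column.

For $d\ge3$ labels, any two labels form a labeled model of density $2\theta/d\le2/3$, which is rigid by Lemma 14. Adding further labels only adds equations, so (3) applies. For attributes with $d\ge3$, deleting one coordinate leaves the attributed model of dimension $d-1$. This is rigid for $\theta\le1-1/(d-1)-\epsilon$, and (3) applies again. In both cases $E$ is strongly rigid, and Theorem 5(2) and (3) apply.

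For two labels with $n$ even and $\theta\le n^{-14/15}$, use Lemma 13 with $m=n$ and Theorem 9. ∎

## 6. Discussion and Outlook

A single real weight per edge is the case in which the Sylvester and spectral methods of Vishwanathan et al. (2010) compute the kernel in cubic time. It is also the case in which the kernel loses information as soon as there are more than $3n-3$ edges. We have seen that two or three discrete labels can repair this loss, and that $d$-dimensional attributes do so, up to finite ambiguity, precisely for densities below $1-1/d$.

Several questions remain. For attributed graphs with density between $1-1/(d-1)$ and $1-1/d$, and for two labels outside the range of Theorem 9, we have proved only finite ambiguity. We expect uniqueness to hold for random graphs in these cases. We also do not know whether positivity of the weights allows the bound on the size of a mate to be dropped. Directed graphs are not covered.

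Finally, our results concern exact features and almost all real weights. They say nothing about any particular weighting, such as all weights equal to one. They also provide neither an efficient reconstruction algorithm nor a bound on sensitivity to noise. The smallest singular value of the map $X\mapsto[X,A]\bmod L_E$ is a natural starting point for such a bound.
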